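\documentclass[10pt,journal]{IEEEtran}

\usepackage{times}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{algpseudocode}
\usepackage{algorithm}

\newcommand{\qedb}{\hfill\ensuremath{\blacksquare}}

\begin{document}

\title{Signed Selection for Optimal Two-Server User Association in Hierarchical Federated Learning: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
We revisit user association in hierarchical federated learning with two edge servers and equal bandwidth allocation. Gau, Wang and Liu proved that their twin sorting dynamic programming (TSDP) algorithm finds a minimum-latency association of $M$ users in $O(M^{3}\log M)$ time. We give a simpler proof that the problem can be solved within this bound. For each load $k$, we give every user one signed key and send the $k$ users with the smallest keys to the first edge server. A single chain of inequalities shows that no association with that load is better. The resulting algorithm runs in $O(M^{2})$ time. The same method proves the optimality of the TSDP algorithm itself in a few lines.
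\end{abstract}

\section{Introduction}

In federated learning \cite{McMahan2017}, devices train a common model while their data stay local. Hierarchical federated learning (HFL) \cite{Liu2020ICC} places edge servers between the mobile users and the cloud server. A global round ends when the update of the slowest user has reached the cloud through its edge server. The duration of the round is called the HFL latency.

The HFL latency depends on which edge server each user joins. When a server divides its bandwidth equally, each additional user slows down all the others at that server, so users cannot be placed independently. Gau \textit{et al.} \cite{Gau2024} showed that the case of two edge servers is nevertheless tractable. Their main result \cite[Theorems 3 and 4]{Gau2024} is that the twin sorting dynamic programming (TSDP) algorithm computes an optimal association of $M$ users in $O(M^{3}\log M)$ time.

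Their proof ranks the users from the viewpoint of the first server. It divides the associations into $M^{2}+1$ classes according to the load of that server and the rank of its slowest user. It then solves each class with a second ranking and combines the results. In contrast, we fix only the load, write down one association for it, and compare that association directly with an arbitrary competitor.

This paper makes two contributions.

\begin{itemize}
\item We prove that an optimal association can be found in $O(M^{2})$ time (Theorems 1 and 2). The optimality proof consists of pairing the users on which two associations differ and applying the chain of inequalities (\ref{Chain}). It relies on no outside result.

\item We use the same pairing to prove that the TSDP algorithm is optimal and runs in $O(M^{3}\log M)$ time (Theorem 3). Thus, the result of \cite{Gau2024} is also recovered as a statement about that particular algorithm.
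\end{itemize}

Section II discusses earlier work, and Section III states the problem. Section IV contains the signed selection algorithm and the main proof. Section V treats the TSDP algorithm. Section VI works through an example, and Section VII concludes.

\section{Related Work}

Assignment problems with load-dependent costs are older than HFL. Bortnikov \textit{et al.} \cite{Bortnikov2007} studied the largest delay of a client when the delay is a distance term plus a load term of the server. In the problem studied here, the load term depends on the user as well. Darmann \textit{et al.} \cite[Theorem 4.5]{Darmann} solved approval-based group activity selection with a constant number of activities by trying all group sizes and solving a network flow problem for each. Together with a search over deadlines, their method gives another polynomial-time algorithm for our problem. We take the enumeration of loads from \cite{Gau2024} and \cite{Darmann}, but we need neither flows nor a search over deadlines.

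Once the loads are fixed, our problem is a bottleneck transportation problem with two sources and unit demands. Varadarajan \cite{Varadarajan1991} solved the two-source problem in linear time, and Hochbaum and Woeginger \cite{Hochbaum1999} did so for any fixed number of sources. The $O(M^{2})$ bound can therefore also be obtained by calling either algorithm once per load, which leaves the work to the correctness proof of that algorithm. We do not use these results. We know \cite{Varadarajan1991} only through the summary in \cite{Hochbaum1999}, and we claim no priority for the fixed-load problem.

The order defined by our keys is borrowed from scheduling. It is Johnson's order \cite{Johnson1954} for a two-machine flow shop in which job $m$ has processing times $(C-b_{m},C-a_{m})$, where $C$ is a large constant and $a_{m},b_{m}$ are defined in (\ref{Latencies}). Burkard \textit{et al.} \cite{Burkard1996} surveyed the related use of Monge orders to solve transportation problems greedily, and exchange arguments are standard in both areas. What we add is the application of this order to user association and its short verification through a signed key.

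\section{System Models and Problem Formulation}

We use the model of \cite{Gau2024} for one round with two edge servers. The set of mobile users is $[M]=\{1,2,\ldots,M\}$. User $m$ needs time $\alpha_{m}\ge 0$ to update its local model. It needs time $\ell\beta_{m,n}$ to upload the model to edge server $n$ when $\ell$ users share that server, where $\beta_{m,n}\ge 0$. Edge server $n$ needs time $d_{n}\ge 0$ to reach the cloud server. The last quantity is written $d_{n}^{(2)}$ in \cite{Gau2024}.

We identify an association with the set $A\subseteq[M]$ of users at edge server 1, and we call $k=|A|$ its \textit{load}. At load $k$, the latencies of user $m$ through edge servers 1 and 2 are, respectively,
\begin{equation}
\begin{aligned}
a_{m}&=\alpha_{m}+k\beta_{m,1}+d_{1},\\
b_{m}&=\alpha_{m}+(M-k)\beta_{m,2}+d_{2}.
\end{aligned}
\label{Latencies}
\end{equation}
We suppress $k$ in this notation because each comparison in the proofs is made at a single load. The HFL latency of $A$ is the largest latency of a user at load $|A|$, namely
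\begin{equation}
f(A)=\max\big(\{a_{m}: m\in A\}\cup\{b_{m}: m\notin A\}\big).
\label{Objective}
\end{equation}
The user association problem is to find a set that attains
\begin{equation}
h^{*}=\min_{A\subseteq[M]} f(A).
\label{Problem}
\end{equation}

As in \cite{Gau2024}, a server without users causes no delay. If such a server were charged $d_{n}$, the objective would be $\max(f(A),d_{1},d_{2})$, and every solution of (\ref{Problem}) would remain optimal. Running times count arithmetic operations and comparisons.

\section{The signed selection algorithm}

Fix a load $k\in\{0,1,\ldots,M\}$. The \textit{key} of user $m$ is its worse latency, with a sign that records where this latency occurs:
\[
\sigma_{m}=
\begin{cases}
a_{m}, & \text{if } a_{m}\ge b_{m},\\
-b_{m}, & \text{if } a_{m}<b_{m}.
\end{cases}
\]
Since latencies are nonnegative,
\begin{equation}
-b_{m}\le\sigma_{m}\le a_{m}
\quad\text{and}\quad
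|\sigma_{m}|=\max(a_{m},b_{m}).
\label{Key}
\end{equation}
Let $S_{k}$ consist of the $k$ users with the smallest keys, with ties broken arbitrarily. Algorithm \ref{Algorithm-SS} returns the best of these $M+1$ sets.

\begin{algorithm}
\caption{Signed selection}
\label{Algorithm-SS}
\begin{algorithmic}[1]
\Require $M$, $\alpha$, $\beta$, $d$.
\Ensure The set of users at edge server 1.
\For{$k=0$ to $M$}
  \State Compute $\sigma_{1},\ldots,\sigma_{M}$ at load $k$.
  \State $S_{k}\gets$ the $k$ users with the smallest keys.
\EndFor
\State \Return a set $S_{k}$ that minimizes $f(S_{k})$.
\end{algorithmic}
\end{algorithm}

To compare two associations with the same load, it is enough to look at users that trade places.

\textbf{Lemma 1:} Let $S,A\subseteq[M]$ have the same load. If $a_{i}\le f(A)$ and $b_{j}\le f(A)$ for every pair $(i,j)\in(S\setminus A)\times(A\setminus S)$, then $f(S)\le f(A)$.

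\textit{Proof:} A user that has the same server under $S$ and $A$ has the same latency under both. Since $|S\setminus A|=|A\setminus S|$, every other user belongs to a pair $(i,j)$, and its latency under $S$ is $a_{i}$ or $b_{j}$. \qedb

\textbf{Theorem 1:} If $A\subseteq[M]$ has load $k$, then $f(S_{k})\le f(A)$. Hence, the signed selection algorithm solves (\ref{Problem}).

\textit{Proof:} Let $i\in S_{k}\setminus A$ and $j\in A\setminus S_{k}$. Then
\begin{equation}
-f(A)\le -b_{i}\le\sigma_{i}\le\sigma_{j}\le a_{j}\le f(A).
\label{Chain}
\end{equation}
The outer inequalities hold because $i\notin A$ and $j\in A$, the middle one because $i\in S_{k}$ and $j\notin S_{k}$, and the other two by (\ref{Key}). Thus, $a_{i}\le|\sigma_{i}|\le f(A)$ and $b_{j}\le|\sigma_{j}|\le f(A)$, and Lemma 1 applies. Taking $A$ to be optimal gives the second claim. \qedb

\textbf{Theorem 2:} The signed selection algorithm can be implemented in $O(M^{2})$ time.

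\textit{Proof:} The $k$th smallest of $M$ numbers can be found in $O(M)$ worst-case time \cite{Blum1973}. Hence, for each of the $M+1$ loads, the keys, the set $S_{k}$ and the value $f(S_{k})$ take $O(M)$ time. \qedb

If one simply sorts the keys instead of using \cite{Blum1973}, the running time is $O(M^{2}\log M)$, which is still below the bound in \cite{Gau2024}.

The proof does not use the linear form of (\ref{Latencies}). Theorem 1 holds for any nonnegative latencies that are determined by the user, its server and the number of users at that server. In particular, it covers the exact upload time under the Shannon rate, for which $\ell\beta_{m,n}$ serves as an upper bound in \cite{Gau2024}.

\section{The twin sorting algorithm revisited}

Section IV has already solved (\ref{Problem}) within the required time. We now show that Lemma 1 also gives the result for the algorithm of \cite{Gau2024}.

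In our notation, the TSDP algorithm builds a candidate $\Xi_{k,r}$ of load $k$ for each $k\in[M]$ and $r\in[M-k+1]$. It first lists all users by decreasing $a_{m}$. Let $s$ be the $r$th user in this list, and let $\Lambda$ be the set of users after $s$. It next lists $\Lambda$ by increasing $b_{m}$. The candidate $\Xi_{k,r}$ consists of $s$ and the last $k-1$ users of the second list. Both lists break ties by index. The algorithm returns a set that minimizes $f$ among these candidates and the empty set. The sorted values in \cite{Gau2024} omit the constants $d_{1}$ and $d_{2}$, which changes neither list.

\textbf{Theorem 3 (Gau, Wang and Liu \cite{Gau2024}):} The TSDP algorithm solves (\ref{Problem}) in $O(M^{3}\log M)$ time.

\textit{Proof:}

1. Let $A$ be optimal. The algorithm tries the empty set, so assume $k=|A|\ge 1$. Let $s$ be the earliest member of $A$ in the first list, and let $r$ be its position. Then $r\le M-k+1$, and each of $A$ and $S=\Xi_{k,r}$ consists of $s$ and $k-1$ users of $\Lambda$.

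2. If $i\in S\setminus A$ and $j\in A\setminus S$, then $i,j\in\Lambda$, and the two lists give
\[
a_{i}\le a_{s}\le f(A),\qquad b_{j}\le b_{i}\le f(A).
\]
By Lemma 1, $S$ is optimal.

3. There are $O(M^{2})$ candidates, and each is built and evaluated in $O(M\log M)$ time by merge sort. \qedb

The two comparisons in step 2 are the ones behind \cite[Theorem 2]{Gau2024}. They also show where signed selection saves work. The TSDP algorithm has to guess the user $s$ in order to bound $a_{i}$, and it needs a second list to bound $b_{j}$. In (\ref{Chain}), the single comparison $\sigma_{i}\le\sigma_{j}$ gives both bounds.

\textit{Remark:} The pseudocode in \cite{Gau2024} lets $r$ run up to $M$. For $r>M-k+1$, the subproblem $(k,r)$ defined there has no feasible solution. We read its value as $+\infty$ and omit it, and this reading is necessary. For example, let $M=2$, $\alpha=0$, $d=0$, $\beta_{1,1}=2$, $\beta_{2,1}=1$ and $\beta_{1,2}=\beta_{2,2}=5$, so that $h^{*}=4$. At $(k,r)=(2,2)$, the formulas of \cite{Gau2024} would give the value $2$ to the set $\{2\}$, whose HFL latency is $5$.

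\section{Example Setup and Results}

We illustrate the keys on the first simulation instance of \cite{Gau2024}, with $M=16$, $d_{1}=10$ and $d_{2}=100$. The data and the keys at load $k=12$ are as follows.

\begin{center}
\begin{tabular}{c|ccc|ccr}
$m$ & $\alpha_{m}$ & $\beta_{m,1}$ & $\beta_{m,2}$ & $a_{m}$ & $b_{m}$ & $\sigma_{m}$\\
\hline
1--4 & 10 & 1 & 16 & 32 & 174 & $-174$\\
5--8 & 20 & 1 & 16 & 42 & 184 & $-184$\\
9--12 & 10 & 9 & 4 & 128 & 126 & $128$\\
13--16 & 20 & 9 & 4 & 138 & 136 & $138$
\end{tabular}
\end{center}

Thus, $S_{12}=\{1,\ldots,12\}$ and $f(S_{12})=136$. At any larger load, one of users 13--16 is at edge server 1 and has latency at least $147$. At any smaller load, edge server 2 has a user outside 9--12, whose latency is at least $140$. Hence, $h^{*}=136$.

\section{Conclusion}

We have given a short proof that user association with two edge servers and equal bandwidth allocation can be solved exactly in polynomial time. At each load, it is optimal to send the users with the smallest signed keys to the first server, and one chain of inequalities verifies this choice. Trying all loads takes $O(M^{2})$ time. We have also recovered the optimality and the running time of the TSDP algorithm from the same pairing of users. The sign of a key distinguishes only two servers, and we make no claim for three or more.

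\end{document}
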